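\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\bbW}{{\bf W}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Exact error of spectral estimators]{The exact error of estimators of spectral distributions of heavy-tailed Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 15B52, 60F15; Secondary 60B20, 62G20}
\keywords{Wigner matrices, kernel estimator, rate of convergence, domain of attraction of the normal law}
\maketitle

\begin{abstract}
Zhou proved that the spectral distribution of a Wigner matrix and its kernel estimators converge uniformly to the semicircle law when the entries are centred and in the domain of attraction of the normal law. Under the same hypothesis we find the leading term of the error, almost surely. The remainder is smaller by a power, apart from an additive $n^{-1+\ep}$ and an explicit edge term, which matters only if the entries concentrate near the normalizing constant. For every such law with infinite variance we obtain the order of the Kolmogorov distance, up to $n^{-1+\ep}$ and the smoothing error. For regularly varying tails of index $2\le\alpha<4$ (with infinite variance if $\alpha=2$), mild conditions on the diagonal and a small enough bandwidth, we obtain the exact constant. For tails of the form $Ct^{-2}$ the distance is then asymptotic to $1/(2\log n)$.
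\end{abstract}

\section{Introduction}

The semicircle law goes back to Wigner's work on energy levels \cite{W}, and its speed of convergence has been studied for more than thirty years. The book \cite{BS} describes the classical results. Almost all of them require four or more moments. Here we study entries whose fourth moment, and even whose variance, may be infinite.

Let $X\not\equiv0$ be a real or complex random variable such that
\begin{equation}\label{da}
EX=0,\qquad l(t)=E|X|^2I(|X|\le t)\ \text{ varies slowly as }t\to\infty .
\end{equation}
As in \cite{Z}, let $b_n=(nE|X|^2)^{1/2}$ if the variance is finite. Otherwise let $b_n=\inf\{t\ge b+1:nl(t)\le t^2\}$, where $b=\inf\{t>0:l(t)>0\}$. We consider the Hermitian matrix
\begin{equation}\label{wigner}
\bbW_n=(W_{ij})=b_n^{-1}(X_{ij})_{n\times n}.
\end{equation}
Its entries on and above the diagonal are independent, $X_{ij}$ has the law of $X$ for $i<j$, and the $X_{ii}$ have an arbitrary common real law. We write $F^{\bbW_n}$ for the empirical distribution function of the eigenvalues, $F$ for the distribution function with density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$, and $\|\cdot\|$ for the supremum norm of a function.

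Zhou \cite{Z} showed that, under \eqref{da}, both $F^{\bbW_n}$ and its kernel smoothings converge to $F$ almost surely in this norm. General criteria for the semicircle law are given in \cite{C}. For tail index below two the limit is different \cite{BG}.

Rates are known under moment conditions. After Bai's work \cite{B}, the rate $n^{-1/2}$ was proved under six moments in \cite{BHPZ}. G\"otze and Tikhomirov \cite{GT} reached $n^{-1}$ for the expected distribution under $4+\ep$ moments. G\"otze, Naumov and Tikhomirov \cite{GNT} obtained $n^{-1}$ up to logarithms for $F^{\bbW_n}$ itself under four moments. Below four moments, the closest results are Aggarwal's bulk local law under $2+\ep$ moments \cite{A}, whose error contains a term $n^{-c\ep}$, and the central limit theorem of Benaych-Georges and Maltsev \cite{BM} for the centred trace of the resolvent when the tail index lies in $(2,4)$. First-order corrections to the semicircle law have been computed for sparse matrices \cite{EM,LS}. We have found in the literature no rate for infinite variance, and no asymptotic formula for the Kolmogorov distance when the fourth moment is infinite.

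This paper supplies such results. We approximate $F^{\bbW_n}-F$ by an explicit deterministic function, assuming only \eqref{da}. This is in the spirit of Hall's leading-term approach to the central limit theorem \cite{H}.

\section{Methodology and Main Results}

Let $K$ be any probability density and $h=h(n)\ge0$ a bandwidth. The estimator of \cite{Z} and a measure of its smoothing error are
$$
F_n(x)=\int F^{\bbW_n}(x-hy)K(y)\,dy,\qquad k_n=\int\min(h|y|,1)K(y)\,dy .
$$
The choice $h=0$ gives $F_n=F^{\bbW_n}$, and $k_n\to0$ whenever $h\to0$. Put
$$
w=X/b_n,\quad d=X_{11}/b_n,\quad s_n=nE|w|^2I(|w|\le1),\quad a_n=E\,dI(|d|\le1).
$$
The size of the error will be
\begin{equation}\label{rho}
\rho_n=nE\min(|w|^4,1)+E\min(d^2,1)+|1-s_n|+|a_n| .
\end{equation}
Under \eqref{da} we have $\rho_n\to0$. If $E|X|^2=\infty$, then $s_n=1$ for large $n$, because $l$ is nondecreasing and right-continuous.

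Let $m=m(z)=\int(\lambda-z)^{-1}dF(\lambda)$, extended continuously to the real line. Then $1+zm+m^2=0$, and $m(-2\cos\theta)=e^{i\theta}$ for $0<\theta<\pi$. With the principal argument, define
$$
\phi_z(y)=-\pi^{-1}\arg(1+ym(z))\quad(y\in\mathbb R),\qquad \psi_z(y)=\phi_z(|y|)+\phi_z(-|y|).
$$
These describe the effect on the eigenvalue count of one diagonal entry and of one off-diagonal entry equal to $y$. The leading term is
\begin{equation}\label{Bn}
B_n(x)=\frac n2E\psi_x(w)-\frac{\Im m(x)^2}{2\pi}+E\phi_x(d),\qquad |x|<2 .
\end{equation}
Entries of modulus close to one resonate with the edges $\pm2$. We measure their frequency by
$$
\omega_n(t)=nP\big(\big||w|-1\big|\le t\big)+P\big(\big||d|-1\big|\le t\big).
$$

\begin{theorem}\label{t1}
Assume \eqref{da} and let $0<\ep<1$. There is an absolute constant $C_0$ such that the following hold almost surely.

{\rm(a)} For all large $n$,
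$$\|F_n-F\|\le C_0\rho_n+k_n+n^{-1+\ep}.$$
If $E|X|^2=\infty$, then also, for all large $n$,
$$\|F_n-F\|\ge C_0^{-1}\rho_n-C_0k_n-n^{-1+\ep}.$$

{\rm(b)} Suppose that $\rho_n\ge n^{-1+\ep}$ for large $n$, that $k_n=o(\rho_n)$, and that $\omega_n(t_n)=o(\rho_n)$ whenever $t_n\to0$. Then
$$\|F_n-F\|=\sup_{|x|<2}|B_n(x)|+o(\rho_n).$$
If $E|X|^2=\infty$, the supremum is of exact order $\rho_n$.
\end{theorem}

The upper bound in (a) contains Theorems 1 and 2 of \cite{Z}. We deduce Theorem \ref{t1} from a uniform expansion.

\begin{theorem}\label{t2}
Assume \eqref{da}, let $0<\ep<1$, and put $\delta_n=\max(\rho_n,n^{-1+\ep})$. There are a constant $c=c(\ep)>0$ and an absolute constant $C_1$ such that, almost surely, for all large $n$ and all $|x|<2$,
\begin{equation}\label{main}
|F^{\bbW_n}(x)-F(x)-B_n(x)|\le\delta_n^{1+c}+C_1\,\omega_n(\delta_n^c)\,I(|x|>2-\delta_n^c).
\end{equation}
\end{theorem}

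For regularly varying tails the leading term can be evaluated. Write $p_n=nP(|X|>b_n)$ and $\varphi=2\arcsin(x/2)$.

\begin{theorem}\label{t3}
Let $EX=0$, let $P(|X|>t)$ vary regularly with index $-\alpha$, and let $k_n=o(p_n)$. The following hold almost surely, and the limits are uniform in $|x|<2$.

{\rm(a)} If $\alpha=2$, $E|X|^2=\infty$ and $E|X_{11}|^\gamma<\infty$ for some $\gamma>0$, then
$$
\frac{F^{\bbW_n}(x)-F(x)}{p_n}\to\frac{\varphi\cos\varphi-\sin\varphi}{2\pi},\qquad \|F_n-F\|\sim\frac{p_n}2 .
$$

{\rm(b)} If $2<\alpha<4$, $EX_{11}=0$ and $EX_{11}^2<\infty$, then
$$
\frac{F^{\bbW_n}(x)-F(x)}{p_n}\to-\frac{\sin(\alpha\varphi/2)}{2\sin(\alpha\pi/2)},\qquad \|F_n-F\|\sim\frac{p_n}{2|\sin(\alpha\pi/2)|}.
$$
\end{theorem}

Two cases are left open. We do not identify the leading term when $\rho_n=n^{-1+o(1)}$. When $\omega_n(\delta_n^c)$ is comparable to $\rho_n$, we obtain only a bound within $\delta_n^c$ of the edges.

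The proof uses several known ideas. Conditioning on the large entries follows \cite{A}. Moment estimates by cumulant expansion come from \cite{KKP,HK,LS}, estimates for quadratic forms in sparse vectors from \cite{EKYY}, and induction on the spectral scale from \cite{CMS,BKY}. We return to distribution functions by Pleijel's inversion formula, as in \cite{ES}.

Two further devices are needed. First, $\rho_n$ may decay more slowly than every power of $\log n$, so we cannot afford a union bound over the rows. We measure all losses in powers of $\delta_n$ and work with moments of individual resolvent entries. Second, we truncate at two levels, using the lower one only in rows that contain a large entry. This determines the contribution of those rows accurately enough, up to the edges.

\section{Examples}

We illustrate the theorems by exact calculation in place of simulation. In the first two examples the diagonal is centred with finite variance.

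\smallskip
{\bf Tail index two.} Let $P(|X|>t)\sim Ct^{-2}(\log t)^\kappa$ with $\kappa>-1$. Then $l(t)\sim2C(\log t)^{\kappa+1}/(\kappa+1)$ and $p_n\sim(\kappa+1)/\log n$. Hence
$$
\|F_n-F\|\sim\frac{\kappa+1}{2\log n}\quad\text{almost surely}
$$
if $k_n=o(1/\log n)$. This covers the Gaussian kernel and the bandwidth $n^{-2/5}$ used in \cite{Z}. Student's law with two degrees of freedom has $\kappa=0$.

\smallskip
{\bf Tail index three.} For Student's law with three degrees of freedom, $b_n=\sqrt{3n}$ and $P(|X|>t)\sim4\sqrt3/(\pi t^3)$. So $\|F^{\bbW_n}-F\|\sim2/(3\pi\sqrt n)$ almost surely.

\smallskip
{\bf Infinite variance always forces slow convergence.} Assume \eqref{da} and $E|X|^2=\infty$. For large $t$, the inequality $nl(t)<t^2$ implies $b_n<t$. Also $\int^\infty dl/l=\infty$, since $l$ is unbounded. Therefore $\sum_nP(|X|>b_n)=\infty$, and so $\sum_n\rho_n/n=\infty$. Theorem \ref{t1}(a) gives
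$$
\sum_n n^{-1}\|F^{\bbW_n}-F\|=\infty\quad\text{almost surely}.
$$
In particular the error is never $O((\log n)^{-1-\ep})$.

\section{Proof of Theorems}

We use the following standard facts. For Hermitian matrices, $\|F^A-F^{A'}\|\le n^{-1}\operatorname{rank}(A-A')$ \cite{BS}. For independent centred $Y_j$ and $p\ge2$, Rosenthal's inequality states that
$$
E\Big|\sum Y_j\Big|^p\le C_p\Big(\sum E|Y_j|^2\Big)^{p/2}+C_p\sum E|Y_j|^p .
$$
Karamata's theory \cite[VIII.9]{F} and \eqref{da} give
\begin{equation}\label{kar}
s_n\to1,\quad nE\min(|w|^4,1)\to0,\quad nE|w|^pI(|w|>1)\to0\quad(0\le p<2).
\end{equation}

\medskip\noindent
{\bf Proof of Theorem \ref{t1}}, given Theorem \ref{t2}. Taylor's formula for $|y|\le1/2$ and the boundedness of $\phi_x$ give, uniformly in $x$,
\begin{align*}
\phi_x(y)&=-\pi^{-1}y\,\Im m\,I(|y|\le1)+O(\min(y^2,1)),\\
\psi_x(y)&=\pi^{-1}|y|^2\,\Im m^2\,I(|y|\le1)+O(\min(|y|^4,1)).
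\end{align*}
Hence $|B_n|\le C\rho_n$. Also $\omega_n(1/2)\le C\rho_n$. By monotonicity, $\Delta:=\|F^{\bbW_n}-F\|$ equals the supremum over $|x|<2$. So Theorem \ref{t2} yields
\begin{equation}\label{Del}
\Delta=\sup_{|x|<2}|B_n(x)|+O\big(\delta_n^{1+c}+\omega_n(\delta_n^c)\big).
\end{equation}

Now suppose $E|X|^2=\infty$. Expanding the logarithm gives the sine series
$$
\phi_{-2\cos\theta}(y)=\sum_{k\ge1}\frac{(-1)^kg_k(y)}{\pi k}\sin k\theta,\qquad
g_k(y)=\begin{cases}y^k,&|y|\le1,\\2(\operatorname{sgn}y)^k-y^{-k},&|y|>1.\end{cases}
$$
Let $\beta_k=2(-1)^kk\int_0^\pi B_n(-2\cos\theta)\sin k\theta\,d\theta$. Since $s_n=1$,
\begin{align*}
\beta_4&=nEg_4(|w|)+Eg_4(d)\ge nE\min(|w|^4,1),\\
\beta_2&=nEg_2(|w|)-1+Eg_2(d)\ge E\min(d^2,1).
\end{align*}
Moreover $\beta_1=Eg_1(d)$, so $|a_n|\le|\beta_1|+2\beta_2$. Thus $\rho_n\le C\int_0^\pi|B_n(-2\cos\theta)|\,d\theta$. The part $|x|>2-\delta_n^c$ contributes $o(\rho_n)$ to this integral. Hence $\sup_{|x|\le2-\delta_n^c}|B_n(x)|\ge\rho_n/C$, and \eqref{main} gives $\Delta\ge\rho_n/C-\delta_n^{1+c}$.

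Both parts of the theorem now follow from the deterministic inequalities
\begin{equation}\label{smooth}
\Delta-4\sqrt{k_n\Delta}-k_n\le\|F_n-F\|\le\Delta+k_n .
\end{equation}
To prove them, put $R=F^{\bbW_n}-F$. As $|F(x)-F(x')|\le\min(|x-x'|,1)$, the function $F_n-F$ is within $k_n$ of $\int R(\cdot-hy)K(y)\,dy$. This gives the upper bound. For the lower bound we may assume $k_n>0$ and, by symmetry, $\sup R=\Delta$. For $0<t\le1$ we have $R\ge R(x)-2t$ on $[x,x+2t]$, and $\int_{h|y|>t}K\le k_n/t$. Therefore
$$
\int R(x+t-hy)K(y)\,dy\ge R(x)-2t-2\Delta k_n/t .
$$
Take $t=\sqrt{k_n\Delta}$ and the supremum over $x$. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{t2}.} Write $\delta=\delta_n$ and
$$
u=\delta^{\ep/100},\qquad v=u^{10},\qquad \nu=u^{100}\delta,\qquad L=\delta^{-c}.
$$
Then $1/n\le\nu$ and $\delta\le u^{100}$. Finitely many powers $L^C$ will occur, and their exponents are absolute. We choose $c$ so small that $L^Cu^{1/2}\le1$ for all of them. Other constants may depend on $\ep$ and on the laws of the entries.

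We write $Y\prec y$, or $Y=O_\prec(y)$, if $\|Y\|_p\le C_py$ for every $p<\infty$, uniformly in $n$, in the spectral parameter and in matrix indices. This relation is preserved by products and by averages of any length. An event is \emph{negligible} if its probability is $O(\delta^k)$ for every $k$. If $Y\prec y$, then $\{|Y|>Ly\}$ is negligible.

Fix $|x|<2$. For $z=x+i\eta$ put $r=r(\eta)=\eta+\Im m=\Im(-1/m)$. The formulas $z+2m=m-1/m=\sqrt{z^2-4}$ give
\begin{equation}\label{mfacts}
|m|\le1,\qquad r\le|z+2m|\le Cr,\qquad r\ge C^{-1}\sqrt{2-|x|+\eta}.
\end{equation}
The function $\eta r$ increases and $r/\eta$ decreases. Define $\eta_*$ by $\eta_*r(\eta_*)=u\delta$. Unless stated otherwise, $\eta_*\le\eta\le\delta^{-2}$. In this range $\eta\ge\delta^2$ and $r^3\ge u\delta/C$, so
\begin{equation}\label{dom}
\nu/\eta\le2u^{99}\min(r,1),\qquad \delta/r\le Cu^{30}\min(r,1).
\end{equation}
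All resolvents have norm at most $\delta^{-2}$. Negligible events therefore do not affect the moment bounds below.

\medskip
{\bf Step 1. Separating the large entries}

Consider the entries on and above the diagonal. Call $W_{ij}$ \emph{large} if $|W_{ij}|>u$. If $|x|>2-1/L$, call it \emph{resonant} when $||W_{ij}|-1|\le1/L$, and put $\omega=\omega_n(1/L)$. For other $x$, no entry is resonant and $\omega=0$.

\emph{Retain} each large entry that is not resonant and shares no index with another large entry. Let $D$ be the Hermitian matrix of retained entries, and $V$ the set of their indices. The index sets of the retained entries, together with the singletons outside $V$, partition $\{1,\dots,n\}$ into \emph{blocks} of size one or two.

Put $t_{ij}=v$ if $i\in V$ or $j\in V$, and $t_{ij}=u$ otherwise. Replace each non-retained entry with $|W_{ij}|>t_{ij}$ by an independent copy conditioned to have modulus at most $t_{ij}$. Call the resulting Hermitian matrix $H=D+A$, where $A$ vanishes at the retained positions.

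We count the replacements. Let $N$ be the number of pairs of distinct entries that share an index and both exceed $v$ in modulus. Every replaced entry is resonant or belongs to such a pair. With $\lambda=\delta v^{-4}\le1$, we have $P(|w|>v)\le\lambda/n$ and $P(|d|>v)\le\lambda$. Consider the graph, with loops, of entries exceeding $v$. The expected number of copies in it of a given connected graph with $e$ edges is at most $n\lambda^e$. A union of $p$ pairs has at most $p$ components, each with at least two edges. Hence $EN^p\le C_p(1+n\lambda^2)^p$, and so $N/n\prec u\delta$.

Rosenthal's inequality bounds the number of resonant entries by $n\omega+O_\prec(nu\delta)$. Thus the number $N'$ of replaced entries satisfies
\begin{equation}\label{rank}
\|F^{\bbW_n}-F^H\|\le2N'/n\le2\omega+O_\prec(u\delta).
\end{equation}
Similarly $|V|\prec n\delta u^{-4}$, so $|V|\le n\delta u^{-5}$ outside a negligible event.

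In Steps 2--5 we condition on the positions and values of the large entries, and assume this bound on $|V|$. Then $D$ is deterministic. The entries of $A$ at the other positions are independent, with the laws of $w$ or $d$ conditioned on modulus at most $t_{ij}$. For $i,j$ in different blocks,
\begin{equation}\label{mom}
n|EA_{ij}|\le CL\sqrt\delta,\quad \big|nE|A_{ij}|^2-1\big|\le C\delta t_{ij}^{-2},\quad nE|A_{ij}|^4\le C\delta .
\end{equation}
The last two bounds follow from \eqref{rho}. For the first, use $EX=0$ and $nE|w|I(v<|w|\le1)\le\delta v^{-3}$. H\"older's inequality and \eqref{kar}, with $1/p=1/2+c$, give $nE|w|I(|w|>1)\le C\delta^{1/2-c}$. We also have
\begin{equation}\label{mom2}
\begin{gathered}
|A_{ij}|\le t_{ij}\ \text{ for all }i,j,\qquad |V|\le Cn\delta u^{-5},\\
|EA_{ii}|\le C\delta/u,\qquad EA_{ii}^2\le C\delta\qquad(i\notin V).
\end{gathered}
\end{equation}

For a block $J$, put $M_J=(D_{JJ}+1/m)^{-1}$. For all $\eta\ge0$,
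\begin{equation}\label{Mb}
\|M_J\|\le\min(1/r,CL).
\end{equation}
The bound $1/r$ is clear, and it suffices when $|x|\le2-1/L$. Otherwise each eigenvalue $y$ of $D_{JJ}$ satisfies $||y|-1|>1/L$. Since $0\le|1/m|-1\le|z+2m|\le Cr$, we get $|y+1/m|\ge\max(r,1/L-Cr)$, and \eqref{Mb} follows.

Call a matrix with this block structure and independence \emph{admissible} if it satisfies \eqref{mom}--\eqref{Mb}. Deleting the rows and columns of one block leaves an admissible matrix, with slightly larger constants.

\medskip
{\bf Step 2. The quadratic equation}

Let $H$ be admissible. Put $G=(H-z)^{-1}$, $m_n=n^{-1}\tr G$ and
$$
Q=1+zm_n+m_n^2=(m_n-m)(m_n-1/m).
$$
Since $\Im(m_n-1/m)\ge r$,
\begin{equation}\label{stab}
|m_n-m|\le|Q|/r .
\end{equation}
Define $\Theta=r\nu/\eta$, $\Psi=\Theta/u+u\delta$ and
\begin{align*}
Q_1={}&\frac1n\sum_{i\in V}\big(1+(z+m_n)G_{ii}\big)
+\frac1n\sum_{i\notin V}\Big[m_nG_{ii}+(EA_{ii})G_{ii}-(EA_{ii}^2)G_{ii}^2\\
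&\qquad-\sum_{j\ne i}\big((E|A_{ij}|^2)G_{ii}G_{jj}+(E|A_{ij}|^4)G_{ii}^2G_{jj}^2\big)\Big].
\end{align*}

\begin{lemma}\label{l1}
Suppose that, at the point $z$,
\begin{equation}\label{ap}
G_{ab}\prec L^2\ \text{ for all }a,b,\qquad m_n-m\prec L^2r .
\end{equation}
Then for every deterministic $q$ and every integer $p\ge1$,
$$\|Q-q\|_{2p}\le C_p\big(\|Q_1-q\|_{2p}+L^C\Psi\big).$$
\end{lemma}

\begin{proof}
Let $Z=Q-q$ and $\Phi=Z^{p-1}\bar Z^p$. For $i\notin V$ we have $1+zG_{ii}=\sum_jA_{ij}G_{ji}$. So we must evaluate $EA_{ij}G_{ji}\Phi$.

For a complex variable $Y$ with $|Y|\le u$ and a smooth function $g$,
\begin{equation}\label{cum}
EYg(Y)=\sum_{a+b\le3}\frac{\kappa_{a+1,b}}{a!\,b!}E\partial^a\bar\partial^bg(Y)+O\Big(E|Y|^5\sup_{|y|\le u}|\nabla^4g(y)|\Big).
\end{equation}
Here $\kappa_{a,b}$ is the joint cumulant of $a$ copies of $Y$ and $b$ copies of $\bar Y$. Indeed, the formula is exact for cubic polynomials, and Taylor's formula gives the remainder. We apply it to $Y=A_{ij}$, $j\ne i$, and $g=G_{ji}\Phi$, with the other entries fixed. By \eqref{mom}, the coefficients of the derivatives of order $k=0,1,2,3$ and of the remainder are at most $C/n$ times
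\begin{equation}\label{weights}
L\sqrt\delta,\qquad1,\qquad\sqrt\delta,\qquad\delta,\qquad u\delta,
\end{equation}
respectively.

We have $\partial G_{ab}=-G_{ai}G_{jb}$ and $\bar\partial G_{ab}=-G_{aj}G_{ib}$. In the derivatives of $G_{ji}$ of order at most three, every term contains a factor $G_{ij}$ or $G_{ji}$, with two exceptions. These are $\bar\partial G_{ji}=-G_{ii}G_{jj}$ and the term $-2G_{ii}^2G_{jj}^2$ in $\partial\bar\partial^2G_{ji}$. Moreover
$$
\kappa_{1,1}=E|Y|^2+O(L^2n^{-2}),\qquad\kappa_{2,2}=E|Y|^4+O(L^2n^{-2}).
$$
So the two exceptional terms, with $\Phi$ undifferentiated, produce the sum over $j$ in $Q_1$, up to $O_\prec(L^C\nu)$.

To estimate the other terms, recall Ward's identity $\sum_b|G_{ab}|^2=\Im G_{aa}/\eta$. It gives
\begin{equation}\label{ward}
|(G^2)_{ab}|\le(\Im G_{aa}\,\Im G_{bb})^{1/2}/\eta .
\end{equation}
Each term of a derivative of $m_n$ is a product of one factor $n^{-1}(G^2)_{ab}$ and entries of $G$, with all indices in $\{i,j\}$. Also $z+2m_n\prec L^2r$ and $\nu/\eta\le r$. Hence
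\begin{equation}\label{dQ}
\nabla_{ij}^kQ\prec L^C\Theta\qquad(1\le k\le4).
\end{equation}
Averaging over the indices gives better bounds:
\begin{equation}\label{avg}
\begin{gathered}
\frac1{n^2}\sum_{i,j}|G_{ij}|^2=\frac{\Im m_n}{n\eta}\prec L^C\Theta,\\
\frac1{n^2}\sum_{i,j}|\nabla_{ij}Q|^2\le C|z+2m_n|^2\frac{\Im m_n}{(n\eta)^3}\prec L^C\Theta^3 .
\end{gathered}
\end{equation}

Replacing $A_{ij}$ by any $y$ with $|y|\le u$ changes the inverse of the submatrix $(G_{ab})_{a,b\in\{i,j\}}$ by at most $2u$ in norm. Outside a negligible event, the norm of this submatrix therefore at most doubles. The replacement changes $m_n$ by at most $C/(n\eta)\le Cr$. Thus the bounds on these four entries, and \eqref{dQ}, hold for the supremum over $y$. In particular $Z$ changes by $O_\prec(L^C\Theta)$, uniformly in $y$.

Now multiply \eqref{cum} by $1/n$ and sum over $i\notin V$ and $j\ne i$. Consider a non-exceptional term in which $\ell$ of the factors of $\Phi$ are differentiated. It is bounded by $EY'|Z|^{2p-1-\ell}$, where $Y'$ is an average over $i,j$. By \eqref{weights}, \eqref{dQ}, \eqref{avg} and the Cauchy--Schwarz inequality, $Y'\prec L^Cy$ with $y$ as follows:
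$$
\begin{array}{c|ccccc}
 &k=0&k=1&k=2&k=3&\text{remainder}\\ \hline
\ell=0&\sqrt{\delta\Theta}&\Theta&\sqrt{\delta\Theta}&\delta\sqrt\Theta&u\delta\\
\ell\ge1& &\Theta^2&\sqrt{\delta\Theta}\,\Theta^\ell&\delta\Theta^\ell&u\delta\Theta^\ell
\end{array}
$$
For $k=2$ and $\ell\ge1$ we used that either $G_{ji}$ is undifferentiated, or $\ell=1$ and $Q$ is differentiated exactly once. In the remainder, $\ell$ also counts the factors in which $Z$ is replaced by its increment. Since $\Theta$, $u\delta$ and $\sqrt{\delta\Theta}$ are at most $\Psi$, we always have $y\le\Psi^{\ell+1}$.

For the real variable $Y=A_{ii}$ we use the shorter expansion
$$EYg=EY\,Eg+\operatorname{Var}Y\,Eg'+O(E|Y|^3\sup|g''|).$$
It produces the two diagonal terms in $Q_1$. Its errors have $y=u\delta\Theta^\ell$, or $y=\delta\Theta$ with $\ell=1$. Altogether, H\"older's inequality gives
$$
\|Z\|_{2p}^{2p}\le\|Q_1-q\|_{2p}\|Z\|_{2p}^{2p-1}+C_p\sum_{\ell=0}^{2p-1}(L^C\Psi)^{\ell+1}\|Z\|_{2p}^{2p-1-\ell},
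$$
which proves the lemma.
\end{proof}

Under \eqref{ap}, the bounds \eqref{mom} and \eqref{mom2} give $Q_1\prec L^C\delta u^{-5}$. Here we use $|z||G_{ii}|\le3$ when $\eta\ge1$. Take $q=0$ in Lemma \ref{l1}. By \eqref{stab} and \eqref{dom},
\begin{equation}\label{first}
m_n-m\prec L^C(\delta u^{-5}+\Psi)/r,\qquad(\delta u^{-5}+\Psi)/r\le Cv\min(r,1).
\end{equation}

\medskip
{\bf Step 3. The entries of the resolvent}

\begin{lemma}\label{l2}
Suppose that \eqref{ap} holds for $H$ and for all matrices obtained from $H$ by deleting one block. For a block $J$, let $t=v$ if $J\subset V$ and $t=u$ otherwise. Then
$$
(1+|z|)\|G_{JJ}-M_J\|\prec L^Ct,\qquad G_{ab}\prec L\ \text{ for all }a,b .
$$
\end{lemma}

\begin{proof}
Let $G'$ be the resolvent after $J$ is deleted. In this proof $i,i'\in J$, and the indices $j,k$ run outside $J$. For $p\ge4$ we have $nE|A_{ij}|^p\le C\delta t^{p-4}\le Ct^p$, and also $n|EA_{ij}|\le Ct$. So, for coefficients $a_j$ independent of the $A_{ij}$ that they multiply, Rosenthal's inequality gives
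\begin{equation}\label{lin}
\Big\|\sum_jA_{ij}a_j\Big\|_p\le C_p\Big\|\Big(\frac1n\sum_j|a_j|^2\Big)^{1/2}\Big\|_p+C_pt\max_j\|a_j\|_p .
\end{equation}
By Ward's identity and \eqref{dom}, it follows that
\begin{equation}\label{lin2}
\sum_{j\in S}A_{ij}G'_{jk}\prec L^Ct
\end{equation}
for every fixed set $S$. The right side of \eqref{lin} is also at most $C_p\max_j\|a_j\|_p$. Applying \eqref{lin2} and then this bound, we get
$$
\sum_{j,k}A_{ij}G'_{jk}A_{ki'}\prec L^Ct\quad(i\ne i'),\qquad
\sum_{j\in S,\,k\notin S}A_{ij}G'_{jk}A_{ki}\prec L^Ct .
$$
Averaging the second sum over all $S$ gives one quarter of the sum over $j\ne k$. For the terms $j=k$, Rosenthal's inequality gives
$$\sum_j(|A_{ij}|^2-E|A_{ij}|^2)G'_{jj}\prec L^2(\sqrt\delta+t^2).$$
Finally, $|\tr G-\tr G'|\le2/\eta$, so \eqref{mom}, \eqref{dom} and \eqref{first} give
$$\sum_j(E|A_{ij}|^2)G'_{jj}=m+O_\prec(L^Cv).$$

Schur's formula now reads $G_{JJ}^{-1}=M_J^{-1}+\mathcal E$ with $\|\mathcal E\|\prec L^Ct$. By \eqref{Mb}, $\|M_J\|\|\mathcal E\|\le1/2$ outside a negligible event. Thus $\|G_{JJ}\|\prec L$. The identity $G_{JJ}-M_J=-G_{JJ}\mathcal EM_J$ gives the first claim, where for $\eta\ge1$ we use $\|M_J\|\le1/\eta$. For $a\in J$ and $b\notin J$, \eqref{lin2} gives
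$$G_{ab}=-\sum_{i\in J}G_{ai}\sum_jA_{ij}G'_{jb}\prec L^Cu\le1 .\qedhere$$
\end{proof}

\medskip
{\bf Step 4. Induction on the scale, and the leading term}

We claim that every admissible matrix satisfies
\begin{equation}\label{ind}
G_{ab}\prec L,\qquad m_n-m\prec r\qquad(\eta_*\le\eta\le\delta^{-2}).
\end{equation}
This is trivial for $\eta\ge1$. Suppose that it holds for all admissible matrices when $\eta\ge\max(\eta_*,L^{-k})$. Take $\max(\eta_*,L^{-k-1})\le\eta\le1$ and put $z'=x+iL\eta$. The function $\eta\,\Im G_{aa}$ increases with $\eta$, so integration of \eqref{ward} gives
$$
|G_{ab}(z)-G_{ab}(z')|\le L\big(\Im G_{aa}(z')\,\Im G_{bb}(z')\big)^{1/2}.
$$
In the same way $|m_n(z)-m_n(z')|\le L\Im m_n(z')$, and likewise for $m$. Since $r(L\eta)\le Lr(\eta)$, we obtain \eqref{ap} at $z$ for all admissible matrices. Then \eqref{first} and Lemma \ref{l2} give \eqref{ind} at $z$.

At most $2/c+1$ steps are needed. Hence only boundedly many blocks are ever deleted, and the constants stay bounded. This proves \eqref{ind}, and so \eqref{first} and both lemmas apply throughout the range.

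Return to the matrix $H$ of Step 1. Put
$$\sigma_k=nE|w|^kI(|w|\le u),\qquad\tau_k=Ed^kI(|d|\le u),$$
and
$$
q=\frac1n\tr\big[Dm(1+Dm)^{-1}\big]+(1-\sigma_2)m^2-\sigma_4m^4+\tau_1m-\tau_2m^2 .
$$
We compare $Q_1$ with $q$ term by term.

For $i$ in a block $J\subset V$, Lemma \ref{l2} and \eqref{first} give
$$1+(z+m_n)G_{ii}=1-(M_J)_{ii}/m+O_\prec(L^Cv).$$
These rows produce the trace in $q$, with error $O_\prec(L^Cv\delta u^{-5})$.

In the other rows, the indices $j\in V$ may be given the same moments as the indices $j\notin V$, at a cost $O_\prec(L^C\delta^2u^{-5}v^{-2})$. The conditioning and the missing terms $j=i$ cost $O_\prec(L^Cu\delta)$. The terms with coefficients $1-\sigma_2=O(\delta u^{-2})$ and $\tau_1=O(\delta/u)$ involve only the averages $m_n$ and $n^{-1}\sum_{i\notin V}G_{ii}$. Both averages equal $m+O_\prec(L^Cv)$. The coefficients $\sigma_4$ and $\tau_2$ are at most $\delta$, and in those terms we use $G_{ii}=m+O_\prec(L^Cu)$ for $i\notin V$.

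Thus $Q_1-q\prec L^Cu\delta$, and Lemma \ref{l1} gives $Q-q\prec L^C\Psi$. By \eqref{first},
$$(m_n-m)^2\prec L^Cv(\delta u^{-5}+\Psi)\le L^C\Psi .$$
Since $Q=(z+2m)(m_n-m)+(m_n-m)^2$ and $\Psi/r\le2u\delta/\eta$, we conclude that
\begin{equation}\label{local}
m_n-m-\frac q{z+2m}\prec\frac{L^Cu\delta}\eta\qquad(\eta_*\le\eta\le\delta^{-2}).
\end{equation}

\medskip
{\bf Step 5. Inversion}

For a probability measure $\mu$ with Stieltjes transform $m_\mu$, let
$$
S_\mu(z)=\int\Big(\frac12+\frac1\pi\arctan\frac{x-\lambda}\eta\Big)d\mu(\lambda).
$$
Then $\partial_\eta S_\mu=\pi^{-1}\Re m_\mu$, and
\begin{equation}\label{plei}
\big|\mu(-\infty,x]-S_\mu(z)+\pi^{-1}\eta\,\Re m_\mu(z)\big|\le C\eta\,\Im m_\mu(z).
\end{equation}
It is enough to check \eqref{plei} for a point mass, where it follows from $|\arctan(1/y)-y/(1+y^2)|\le C/(1+y^2)$. Write $S_H,S_D,S_F,S_0$ for the functions belonging to $F^H$, $F^D$, $F$ and the unit mass at zero. Define
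$$
\widetilde B(z)=\frac1n\tr\phi_z(D)+\frac1\pi\Im\Big[\frac{\sigma_2-1+\tau_2}2m^2+\frac{\sigma_4}4m^4-\tau_1m\Big].
$$
As $m'=-m/(z+2m)$, we have $\partial_\eta\widetilde B=\pi^{-1}\Re[q/(z+2m)]$. We estimate $S_H-S_F-\widetilde B$ along the vertical line through $x$.

At $\eta=\delta^{-2}$, the Hoffman--Wielandt inequality gives
$$|S_H-S_D|\le\delta^2(n^{-1}\tr A^2)^{1/2}\prec\delta^2 .$$
At the same point, $1/m=-z-m$ gives
$$
n^{-1}\tr\phi_z(D)=S_D(z+m)-S_0(z+m)=S_D(z)-S_F(z)+O(\delta^2).
$$
The remaining part of $\widetilde B$ is $O(\delta^2)$ there. So $S_H-S_F-\widetilde B\prec\delta^2$ at this height. Integrating \eqref{local} down to $\eta_*$ adds $O_\prec(L^Cu\delta\log(1/\delta))$.

By \eqref{plei} and \eqref{ind}, the difference $F^H(x)-F(x)$ is within $O_\prec(\eta_*r(\eta_*))=O_\prec(u\delta)$ of $(S_H-S_F)(x+i\eta_*)$. For $0\le\eta\le\eta_*$, \eqref{Mb} gives $|q|\le CL\delta u^{-5}$. So, by \eqref{mfacts},
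$$
|\widetilde B(x+i\eta_*)-\widetilde B(x)|\le CL\delta u^{-5}\sqrt{\eta_*}\le CL\delta^{4/3}u^{-5}\le Cu\delta .
$$
Absorbing the logarithm into $L$, we obtain
\begin{equation}\label{cond}
F^H(x)-F(x)-\widetilde B(x)\prec L^Cu\delta .
\end{equation}

\medskip
{\bf Step 6. Completing the proof}

We now remove the conditioning. The trace in $\widetilde B(x)$ is the sum of $\psi_x(W_{ij})$ or $\phi_x(W_{ii})$ over the retained entries. It differs by at most $N'$ from the same sum over all large entries. The latter is a sum of independent terms bounded by one. By Rosenthal's inequality, after division by $n$ it equals
$$
\frac n2E\psi_x(w)I(|w|>u)+E\phi_x(d)I(|d|>u)+O_\prec\Big(\sqrt{\delta u^{-4}/n}+1/n\Big).
$$
By Taylor's formula, the second part of $\widetilde B(x)$ equals
$$
\frac n2E\psi_x(w)I(|w|\le u)-\frac{\Im m^2}{2\pi}+E\phi_x(d)I(|d|\le u)+O(u\delta).
$$
Together with \eqref{rank} and \eqref{cond}, this shows that for each $|x|<2$,
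\begin{equation}\label{point}
|F^{\bbW_n}(x)-F(x)-B_n(x)|\le3\omega+O_\prec(L^Cu\delta).
\end{equation}

To make this uniform, note that $m$ is H\"older continuous with exponent $1/2$. The argument for \eqref{Mb} shows that $B_n$ has H\"older constant at most $CL^C$ on $|x|\le2-1/L$. The same is true on $(-2,2)$ if the resonant values of $w$ and $d$ are omitted from \eqref{Bn}, which changes $B_n$ by at most $\omega_n(1/L)$.

Apply \eqref{point} on a grid of mesh $\delta^4$ containing $\pm(2-1/L)$. The bound is uniform in $x$, so it also holds for the one-sided limits at $\pm2$, with the resonant values omitted at an extra cost $\omega$. Between grid points use the monotonicity of $F^{\bbW_n}$. We find, for an absolute constant $C_1$, that
$$
Y_n=\sup_{|x|<2}\Big(|F^{\bbW_n}(x)-F(x)-B_n(x)|-C_1\omega_n(1/L)I(|x|>2-1/L)\Big)
$$
is at most $\delta^{1+c}/2$ outside a negligible event.

For those $n$ with $\delta\le n^{-1/10}$, the probabilities of negligible events are summable. For the other $n$, changing one row and column changes $Y_n$ by at most $2/n$. The bounded differences inequality gives
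$$P(|Y_n-EY_n|>n^{-1/3})\le2\exp(-n^{1/3}/2).$$
Since $P(Y_n\le\delta^{1+c}/2)\to1$, it follows that $EY_n\le\delta^{1+c}/2+n^{-1/3}$ for large $n$. Hence
$$Y_n\le\delta^{1+c}/2+2n^{-1/3}\le\delta^{1+c}$$
outside events of summable probability. The Borel--Cantelli lemma completes the proof. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{t3}.} In both cases \eqref{da} holds and $p_n=n^{1-\alpha/2+o(1)}$. The assumptions on the diagonal give $|a_n|+E\min(d^2,1)=o(p_n)$. By regular variation,
\begin{equation}\label{rv}
nP(|w|^2>t)/p_n\to t^{-\alpha/2}
\end{equation}
uniformly on $[t_0,\infty)$ for every $t_0>0$. Hence $\omega_n(t_n)=o(p_n)$ whenever $t_n\to0$. By Karamata's theorem, $\rho_n$ has exact order $p_n$. So Theorem \ref{t2} and Theorem \ref{t1}(b) apply with $\ep<\min(1,2-\alpha/2)$, and it remains to find the uniform limit of $B_n/p_n$.

Put $\zeta=-m(x)^2=e^{i\varphi}$. Then, uniformly in $x$,
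$$
B_n(x)=-\frac1{2\pi}\Im\Big\{nE\big[\log(1+|w|^2\zeta)-|w|^2\zeta I(|w|\le1)\big]-(1-s_n)\zeta\Big\}+o(p_n).
$$
By Karamata's theorem, the region $|w|^2\le t_0\le1/2$ contributes at most $Ct_0^{2-\alpha/2}p_n$ for large $n$. The function $t\mapsto\arg(1+t\zeta)$ is monotone and bounded by $\pi$. So, on $|w|^2>t_0$, integration by parts and \eqref{rv} give convergence uniformly in $\varphi$.

In case (a), $s_n=1$, and the limit is $-(2\pi)^{-1}$ times the imaginary part of
$$
\int_0^\infty\big[\log(1+t\zeta)-t\zeta I(t\le1)\big]\frac{dt}{t^2}=\zeta-\zeta\log\zeta .
$$
In case (b), $1-s_n=nE|w|^2I(|w|>1)\sim\alpha p_n/(\alpha-2)$, and the corresponding integral is
$$
\frac\alpha2\int_0^\infty\big[\log(1+t\zeta)-t\zeta\big]\frac{dt}{t^{1+\alpha/2}}=\frac{\pi\zeta^{\alpha/2}}{\sin(\alpha\pi/2)} .
$$
Both integrals are computed by parts for $\zeta>0$ and continued analytically. This gives the stated limits.

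Finally, $\varphi\cos\varphi-\sin\varphi$ decreases from $\pi$ to $-\pi$ on $(-\pi,\pi)$, and $|\sin(\alpha\varphi/2)|$ attains the value one there. The suprema of the moduli of the two limits are therefore $1/2$ and $1/(2|\sin(\alpha\pi/2)|)$. \qed

\end{document}
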